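\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=(\arabic*)}

\newcommand{\tim}{\mathsf{tim}}
\newcommand{\mon}{\mathsf{mon}}
\newcommand{\lnk}{\mathsf{lnk}}
\newcommand{\peb}{\mathsf{peb}}
\newcommand{\cell}{\mathsf{cell}}
\newcommand{\ctl}{\mathsf{at}}
\newcommand{\start}{\mathsf{start}}

\title{Waiting Times in Iterated Public Announcements:\\ Gaps and Growth Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many times must a formula be announced before it refutes itself, if each agent considers at most $k$ states possible? We study this waiting time, and its analogues for true lies, success, and impossible lies, for believed public announcements of basic epistemic formulas in K45 with finitely many agents. Our first result is a trichotomy. For self-refutation and true lies, the waiting time is bounded, or lies between a linear function and a polynomial, or is infinite for all large $k$. The middle case consists exactly of the formulas that are always informative but lack the corresponding eventual property. Our second result determines the possible growth exponents when there are at least two agents. The waiting time of some such formula is $k^{\alpha+o(1)}$ if and only if $\alpha\geq1$ and $\alpha$ is the limit of a computable sequence of rationals. For success and impossible lies the gap below linear growth persists, but with two agents a finite waiting time can outgrow any given computable function.
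\end{abstract}

\section{Introduction}

Some sentences are made false by being said. An agent who accepts the Moore sentence $p\land\lnot\Box p$ \cite{Moore,Hintikka} comes to believe $p$, so one announcement refutes it. Other sentences survive their first announcement and fail only when repeated. Holliday and Icard \cite{HI} called a formula \emph{eventually self-refuting} if finitely many repetitions always suffice. They proved that, for one S5 agent, this happens exactly when the formula is \emph{always informative}, meaning that every truthful announcement of it changes the model.

Self-refutation is one of four patterns, which are distinguished by the truth value $i$ before an announcement and the value $j$ after it \cite{ADW}. The \emph{reversal} patterns are self-refutation ($ij=10$) and true lies ($01$). The \emph{preservation} patterns are success ($11$) and impossible lies ($00$). Yamada \cite{Y} studied the eventual version $E_{ij}$ of each pattern in multi-agent K45. He showed that $E_{ij}$ always comes with a bound on the number of announcements that is independent of the model. He also showed that, with two agents, always informativeness $AI_i$ is strictly weaker than $E_{i,1-i}$ and coincides with its transfinite version.

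In the model that separates these notions, an agent considers infinitely many states possible. Later work of Yamada shows that this is unavoidable: on an image-finite model the iteration reaches a fixed point by stage $\omega$, and each truth value settles at a finite stage on the value it has at stage $\omega$ (\cite[Theorem~24(3)]{Yops}, \cite[Lemma~17(4)]{Ystab}). Without image-finiteness, a single always informative formula can take any nonzero ordinal number of steps to stabilize a model \cite[Theorem~24(4)]{Yops}. These results give no estimate of the time needed when the agents' uncertainty is finite.

In this paper, we ask how that time depends on the amount of uncertainty. Say that a model has \emph{width} at most $k$ if, at every state, each agent considers at most $k$ states possible. The model itself may be arbitrarily large. The \emph{waiting time} $N^{ij}_\varphi(k)$ is the least $N$ such that, in all these models, a formula $\varphi$ that starts with value $i$ takes value $j$ after one of the first $N$ announcements. To our knowledge, this function has not been studied before.

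We prove two theorems. Theorem~\ref{thm:gaps} restricts the growth of waiting times. In all four cases, a waiting time is either bounded or at least linear. In the reversal cases, it is polynomially bounded as soon as it is finite at the single width $\ell(\varphi)$, the number of modal subformulas of $\varphi$. This gives the trichotomy in Table~\ref{tab:tri}. In particular, transfinite eventual self-refutation is the same as self-refutation in polynomial time. The theorem also shows that $AI_i$ and $E_{i,1-i}$ coincide for formulas of modal depth one, with any number of agents.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Property of $\varphi$ & Waiting time $N^{ij}_\varphi(k)$\\\hline
$E_{ij}$ & bounded\\\hline
$AI_i$ but not $E_{ij}$ & at least linear, at most polynomial\\\hline
not $AI_i$ & infinite for all $k\geq\ell(\varphi)$\\\hline
\end{tabular}
\caption{The trichotomy for $j=1-i$}\label{tab:tri}
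\end{table}

Theorem~\ref{thm:spectrum} describes what occurs within these limits when there are at least two agents. The middle row contains rates such as $k\log k$, $k^{3/2}$, and $k^{\sqrt2}$, and we determine its growth exponents exactly. If informativeness is always witnessed within $h$ accessibility steps, the exponents are the limit-computable reals in $[1,h]$. In the preservation cases, finite waiting times can outgrow any given computable function.

The form of these results has precedents in other fields. Brady and Bridson \cite{BB} showed that the isoperimetric exponents of finitely presented groups have only one gap. Meyerovitch \cite{Mey} described the entropy dimensions of multidimensional shifts of finite type using the hierarchy of reals of Zheng and Weihrauch \cite{ZW}. Our constructions store numbers as the stages at which states become inaccessible. Related encodings occur in undecidability proofs for iterated relativization \cite{MM} and inflationary modal fixed points \cite{DGK}, and in the simulation of counter machines by freezing cellular automata \cite{GOT}. Here the encoding must also control the width, and the time bound must hold at every state of every model, including states that encode no correctly initialized computation.

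Section~\ref{sec:basic} recalls the setting, and Section~\ref{sec:waiting} defines waiting times. Section~\ref{sec:lemmas} contains the estimates and constructions. Section~\ref{sec:main} derives and discusses the two theorems, and Section~\ref{sec:conclusion} lists some remaining questions.

\section{Basic definitions and properties}\label{sec:basic}

Fix a nonempty finite set $G$ of agents. The language $\mathcal L$ is built from countably many proposition letters using $\lnot$, $\land$, and $\Box_g$ for $g\in G$. Announced formulas always belong to $\mathcal L$.

\begin{definition}
A \emph{model} is a Kripke model $M=(W,\{R_g\}_{g\in G},V)$ in which every $R_g$ is transitive and Euclidean (K45). Equivalently,
\begin{equation}\label{eq:k45}
y\in R_g(x)\quad\Longrightarrow\quad R_g(y)=R_g(x).
\end{equation}
Truth is defined as usual, and $\models\chi$ means that $\chi$ holds at all states of all models. We write $M,w\models C_G\varphi$ if $\varphi$ holds at every state reachable from $w$ by a nonempty path of arrows. We write $\Box_G^{\leq h}\varphi$ for the formula of $\mathcal L$ which says the same about paths of length $1,\dots,h$.
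\end{definition}

By \eqref{eq:k45}, every target $y$ of an $R_g$-arrow satisfies $yR_gy$.

\begin{definition}[\cite{GG,ADW}]
The \emph{believed public announcement} of $\varphi$ turns $M$ into the model $M|\varphi$ obtained by deleting every arrow whose target falsifies $\varphi$ in $M$. The formula $[\uparrow\varphi]\chi$ holds at $M,w$ iff $\chi$ holds at $M|\varphi,w$. When $\varphi$ is understood, the model at \emph{stage} $t$ is given by $M^0=M$ and $M^{t+1}=M^t|\varphi$.
\end{definition}

Updates preserve \eqref{eq:k45}. Announcement operators can be eliminated effectively by the reduction axioms \cite[Lemma~1]{Y}.

\begin{definition}[\cite{Y}]
Put $\varphi^1=\varphi$ and $\varphi^0=\lnot\varphi$, and let $i,j\in\{0,1\}$. Each of the following properties requires that, whenever $M,w\models\varphi^i$:
\begin{itemize}
\item $E_{ij}(\varphi)$: $M^t,w\models\varphi^j$ for some finite $t\geq1$.
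\item $SE_{ij}(\varphi)$: $M^t,w\models\varphi^j$ for all sufficiently large finite $t$.
\item $S^{<\omega}_{ij}(\varphi)$: $M^t,w\models C_G\varphi\to\varphi^j$ for all finite $t\geq0$.
\item $AI_i(\varphi)$: announcing $\varphi$ changes the submodel generated by $w$.
\end{itemize}
\end{definition}

\begin{lemma}[{\cite[Lemma~4]{Y}}]\label{lem:known}
Let $\varphi\in\mathcal L$.
\begin{enumerate}
\item If $M,w\models C_G\varphi$, then announcing $\varphi$ leaves the submodel generated by $w$ unchanged. Hence $\varphi$ has the same value at $w$ at all stages.
\item The conditions $AI_i(\varphi)$, $S^{<\omega}_{i,1-i}(\varphi)$, and $\models C_G\varphi\to\varphi^{1-i}$ are equivalent.
\item $E_{ij}(\varphi)$ holds iff $\models\varphi^i\to\bigvee_{t=1}^N[\uparrow\varphi]^t\varphi^j$ for some $N\geq1$.
\end{enumerate}
\end{lemma}

\section{Width and waiting times}\label{sec:waiting}

\begin{definition}
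The \emph{width} of a model is the supremum of $|R_g(x)|$ over all agents $g$ and states $x$. Given $\varphi,i,j$, a pointed model $M,w$ is an \emph{$n$-delay} if
\[
M,w\models\varphi^i\qquad\text{and}\qquad M^t,w\models\varphi^{1-j}\quad\text{for }1\leq t\leq n.
\]
For $k\geq1$, the \emph{waiting time} $N^{ij}_\varphi(k)$ is the least $N\geq1$ for which there is no $N$-delay of width at most $k$. It is $\infty$ if there is no such $N$.
\end{definition}

The function $N^{ij}_\varphi$ is nondecreasing. For $n\geq1$, we have $N^{ij}_\varphi(k)>n$ iff there is an $n$-delay of width at most $k$. The \emph{lower} and \emph{upper exponents} of a positive finite-valued function $f$ are the limit inferior and the limit superior of $\log f(k)/\log k$.

\begin{definition}
For an integer $h\geq1$, write $AI_i^h(\varphi)$ if $\models\Box_G^{\leq h}\varphi\to\varphi^{1-i}$. Let $\ell(\varphi)$ be the number of subformulas of $\varphi$ of the form $\Box_g\chi$, or $1$ if there are none.
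\end{definition}

Thus $AI_i^h(\varphi)$ says that, wherever $\varphi$ has value $i$, announcing it deletes an arrow within distance $h$. The Moore sentence satisfies $AI_1^1$.

We specify growth rates by counter machines \cite{Minsky}.

\begin{definition}
A \emph{counter machine} has counters $1,\dots,d$ and finitely many control states, including an initial state $q_0$. Each control state $q$ is the source either of a single transition $(q,\mathrm{inc}_e,q')$, or of two transitions $(q,\mathrm{zero}_e,q')$ and $(q,\mathrm{dec}_e,q'')$. The first kind increments counter $e$. The second is enabled when counter $e$ is $0$ and changes no counter. The third is enabled when counter $e$ is positive and decrements it.

Consider the unique infinite run from $q_0$ with all counters $0$. After $m$ steps, let $q(m)$ be the control state, $\kappa_e(m)$ the value of counter $e$, and $\delta_m$ the enabled transition. We add an unused counter $0$, so $\kappa_0(m)=0$. The machine is a \emph{clock} if $\kappa_1$ is unbounded. Its \emph{time function} is then
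\[
T(k)=\min\{m:\kappa_1(m)>k\}.
\]
\end{definition}

Since $\kappa_e(m)\leq m$, we have $T(k)\geq k+1$.

\section{Lemmas for the main results}\label{sec:lemmas}

The first lemma applies the classical selection method \cite[Section~2.3]{BRV} to several stages at once. It is important that we select witnesses for subformulas of $\varphi$ itself, and not for the much longer reductions of $[\uparrow\varphi]^t\varphi$.

\begin{lemma}\label{lem:select}
Let $\varphi\in\mathcal L$, let $M$ be a model, and let $n\geq0$. There is a model $M'$ with the same states and valuation, of width at most $\ell(\varphi)(n+1)$, such that for all $t\leq n$:
\begin{enumerate}
\item every arrow of $(M')^t$ is an arrow of $M^t$;
\item $\varphi$ holds at the same states in $(M')^t$ and in $M^t$.
\end{enumerate}
If $\varphi$ has modal depth at most one, then $M'$ can be chosen of width at most $\ell(\varphi)$.
\end{lemma}

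\begin{proof}
Let $A_t$ be the set of states that satisfy $\varphi$ in each of $M^0,\dots,M^{t-1}$. The $g$-successors of $x$ in $M^t$ form the set $R_g(x)\cap A_t$. Fix an agent $g$ and a set $X$ of states. For each $t\leq n$ and each subformula $\Box_g\chi$ of $\varphi$, pick a state of $X\cap A_t$ that falsifies $\chi$ in $M^t$, if there is one. Let $f_g(X)$ be the set of picked states, and define $M'$ by
\[
R'_g(x)=f_g(R_g(x)).
\]
The width bound is clear. If $y\in R'_g(x)$, then $R_g(y)=R_g(x)$, so $R'_g(y)=R'_g(x)$. Thus $M'$ satisfies \eqref{eq:k45}.

We show by induction on $t\leq n$ that the successor sets of $(M')^t$ are $R'_g(x)\cap A_t$, and that $(M')^t$ and $M^t$ agree at all states on all subformulas of $\varphi$. The first assertion is trivial for $t=0$. Given the first assertion for $t$, the second follows by induction on subformulas: a true $\Box_g\chi$ stays true because there are fewer successors, and a false one stays false because a witness was picked. Agreement on $\varphi$ then gives the first assertion for $t+1$.

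If $\varphi$ has modal depth at most one, each $\chi$ above is Boolean. A witness for the largest $t\leq n$ that has one is then also a witness for all smaller $t$. So one pick per subformula suffices.
\end{proof}

\begin{lemma}\label{lem:count}
$AI_i(\varphi)$ holds iff $AI_i^h(\varphi)$ holds for some $h$. If $AI_i^h(\varphi)$ holds and $M$ has width at most $k$, then for each state $w$ there are at most $\sum_{m=1}^h(|G|k)^m$ stages $t$ with $M^t,w\models\varphi^i$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:known}(2), $AI_i(\varphi)$ says that $\{\varphi^i\}\cup\{\Box_G^{\leq h}\varphi:h\geq1\}$ is unsatisfiable. The first claim therefore follows from compactness of K45.

Let $X$ be the set of states reachable from $w$ in $M$ by a path of length $1,\dots,h$. Its size is at most the displayed sum. If $M^t,w\models\varphi^i$, then some $y\in X$ is the target of an arrow of $M^t$ and falsifies $\varphi$ there. This $y$ is not a target at any later stage. Hence distinct stages give distinct members of $X$.
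\end{proof}

\begin{lemma}\label{lem:computable}
If $N^{ij}_\varphi(k)$ is finite for all $k$, then $N^{ij}_\varphi$ is computable.
\end{lemma}

\begin{proof}
Being an $n$-delay is expressed by a formula of $\mathcal L$ that can be computed from $n$. Let $D$ be its modal depth. If it holds at $M,w$, then it also holds at $w$ in the submodel induced by the states within $D$ steps of $w$. This submodel is K45. If $M$ has width at most $k$, then so does the submodel, and it has at most $\sum_{m=0}^D(|G|k)^m$ states. A finite search therefore decides whether $N^{ij}_\varphi(k)>n$.
\end{proof}

We next construct formulas with prescribed waiting times. We first work with a single unconstrained relation and pass to two agents afterwards.

\begin{definition}
A \emph{graph} $\Gamma$ is a Kripke model with one arbitrary relation $\to$. Its \emph{degree} is the supremum of the numbers of successors of its nodes. A \emph{target} is a node with an incoming arrow. \emph{Graph formulas} use one modality $\Diamond$, and we abbreviate
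\[
\langle\pi\rangle\chi:=\Diamond(\pi\land\chi),\qquad [\pi]\chi:=\lnot\langle\pi\rangle\lnot\chi.
\]
The update $\Gamma|\psi$ deletes the arrows into nodes that falsify $\psi$, and $\Gamma|^t\psi$ is its $t$-fold iteration.
\end{definition}

From here through Lemma~\ref{lem:preservation}, fix a clock with $d$ counters and time function $T$. Reserve two letters $r,s$. Choose satisfiable, pairwise inconsistent Boolean formulas without $r,s$, called \emph{labels}:
\[
\tim,\quad\mon,\quad\lnk,\quad\peb_e\ \ (0\leq e\leq d),\quad\cell_\delta\ \ (\delta\text{ a transition}).
\]
Nodes satisfying them are called \emph{timers}, \emph{monitors}, \emph{links}, \emph{pebbles}, and \emph{cells}. Put $\cell=\bigvee_\delta\cell_\delta$. Let $\ctl_q$ be the disjunction of those $\cell_\delta$ for which $\delta$ has source $q$.

A cell represents one configuration of the clock. The value of counter $e$ is the number of stages by which the cell's last $\peb_e$-successor outlasts its last $\peb_0$-successor. A single successor can thus store an arbitrarily large number. For counter $1$ alone, we demand one successor for each unit.

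\begin{definition}\label{def:gamma}
Let $\beta$ be a graph formula without $r,s$; it will be the condition under which a pebble survives. Put
\begin{gather*}
P_e:=\Diamond\peb_e,\qquad P_e^+:=\langle\peb_e\rangle\beta,\qquad
\start:=\ctl_{q_0}\land\bigwedge_{e=0}^d(P_e\land\lnot P_e^+),\\
\mathrm{copy}(X,Y):=(X\to[\cell]Y)\land(\lnot X\to[\cell]\lnot Y).
\end{gather*}
For a transition $\delta=(q,o,q')$, let $\gamma_\delta$ be the conjunction of the following formulas.
\begin{enumerate}[label=(G\arabic*),leftmargin=3.5em]
\item $\Diamond\cell\land[\cell]\ctl_{q'}$.
\item For each $0\leq e\leq d$: $\mathrm{copy}(P_e,P_e^+)$ if $o=\mathrm{inc}_e$; $\mathrm{copy}(P_e^+,P_e)$ if $o=\mathrm{dec}_e$; and $\mathrm{copy}(P_e,P_e)$ otherwise.
\item $P_e\to P_0$ if $o=\mathrm{zero}_e$, and $P_0\to P_e^+$ if $o=\mathrm{dec}_e$.
\item $(P_1\land\lnot P_0)\to\langle\peb_1\rangle\lnot\beta$.
\end{enumerate}
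Put $\gamma:=\bigwedge_\delta(\cell_\delta\to\gamma_\delta)$.

A sequence of graphs $\Gamma_0,\Gamma_1,\dots$ with the same nodes and valuation is \emph{admissible} if the arrow sets decrease and the following hold for every arrow $x\to y$ of $\Gamma_t$. If $y$ is a pebble, the arrow belongs to $\Gamma_{t+1}$ iff $\Gamma_t,y\models\beta$. If $y$ is a cell, the arrow belongs to $\Gamma_{t+1}$ only if $\Gamma_t,y\models\gamma$.
\end{definition}

\begin{lemma}\label{lem:sound}
Let $(\Gamma_t)$ be admissible, and let $\Gamma_0$ have degree at most $k$. If $\Gamma_0,c_0\models\start$ and $c_0$ is a target in $\Gamma_n$, then $n\leq2T(k)+1$.
\end{lemma}

\begin{proof}
Write $T=T(k)$ and suppose $n\geq2T+2$. A cell that is a target in $\Gamma_{t+1}$ satisfies $\gamma$ in $\Gamma_0,\dots,\Gamma_t$, so by (G1) it has a cell successor in $\Gamma_t$. We can therefore choose cells $c_1,\dots,c_T$ such that $c_{m-1}\to c_m$ is an arrow of $\Gamma_{n-m}$. At every stage $t\leq T+1$, the path $c_0\to\dots\to c_T$ is present and all its nodes satisfy $\gamma$.

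Let $\lambda_e(m)\in\{-1,0,1,\dots,\infty\}$ be the supremum of the stages at which $P_e$ holds at $c_m$, with value $-1$ if there are none. By admissibility, at $c_m$ and stage $t$,
\[
P_e\iff t\leq\lambda_e(m),\qquad P_e^+\iff t<\lambda_e(m).
\]
We claim that, for $m\leq T$, the cell $c_m$ satisfies $\ctl_{q(m)}$ and $\lambda_e(m)=\kappa_e(m)$ for all $e$. For $m=0$ this is the content of $\start$.

Assume the claim for some $m<T$, and let $c_m$ have the label $\cell_\delta$, where $\delta=(q(m),o,q')$. If $o=\mathrm{zero}_e$, then (G3) at stage $1$ gives $\kappa_e(m)=0$. If $o=\mathrm{dec}_e$, then (G3) at stage $0$ gives $\kappa_e(m)>0$. So $\delta$ is the enabled transition $\delta_m$, and (G1) shows that $c_{m+1}$ satisfies $\ctl_{q(m+1)}$. By (G2), for every $e$ and every $t\leq T+1$,
\[
\begin{array}{ll}
t\leq\kappa_e(m)\iff t<\lambda_e(m+1)&\text{if }o=\mathrm{inc}_e,\\
t<\kappa_e(m)\iff t\leq\lambda_e(m+1)&\text{if }o=\mathrm{dec}_e,\\
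t\leq\kappa_e(m)\iff t\leq\lambda_e(m+1)&\text{otherwise.}
\end{array}
\]
In each case the left side is true for $t=0$ and false for $t=T$. Hence $\lambda_e(m+1)$ equals $\kappa_e(m)+1$, $\kappa_e(m)-1$, or $\kappa_e(m)$, respectively. This proves the claim.

In particular, $\lambda_0(T)=0$ and $\lambda_1(T)=k+1\leq T$. For each $t=1,\dots,k+1$, condition (G4) gives a pebble that is a successor of $c_T$ in $\Gamma_t$ but not in $\Gamma_{t+1}$. So $c_T$ has $k+1$ distinct successors in $\Gamma_0$, a contradiction.
\end{proof}

The lower bounds use graphs that contain one copy of the computation for each starting time $u$.

\begin{definition}[Run graphs]\label{def:run}
Let $k\geq1$ and $n=T(k)-1\geq1$. The \emph{basic run graph} has the following nodes, each with a \emph{rank} $\rho$:
\begin{itemize}
\item timers $z_t$ of rank $t$, for $0\leq t\leq n$;
\item pebbles $p_{e,t}$ with label $\peb_e$ and rank $t$, for $0\leq e\leq d$ and $0\leq t\leq n$;
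\item cells $c_{u,m}$ with label $\cell_{\delta_m}$ and rank $n-m$, for $0\leq u<n$ and $0\leq m\leq n$.
\end{itemize}
Only cells have successors. Those of $c_{u,m}$ are:
\begin{itemize}
\item $c_{u,m+1}$, if $m<n$;
\item $p_{e,\min(u+\kappa_e(m),\,n)}$, for $0\leq e\leq d$;
\item $p_{1,t}$, for $u<t\leq\min(u+\kappa_1(m),n)$.
\end{itemize}
A \emph{run graph} is obtained by adding monitors and links of rank $n$, together with arrows none of which leads from a cell to a cell or a pebble. For a run graph $\Gamma$, the graph $\Gamma_{\geq t}$ retains just the arrows whose targets have rank at least $t$.
\end{definition}

Since $\kappa_1(m)\leq k$ for $m\leq n$, the basic run graph has degree at most $k+d+2$.

\begin{lemma}\label{lem:complete}
Let $\Gamma$ be a run graph and $t<n$. Suppose that in $\Gamma_{\geq t}$ the formula $\beta$ holds exactly at the nodes of rank greater than $t$. Then, in $\Gamma_{\geq t}$, all these nodes satisfy $\gamma$, and $c_{u,0}$ satisfies $\start$ iff $u=t$.
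\end{lemma}

\begin{proof}
The largest rank of a $\peb_e$-successor of $c_{u,m}$ in $\Gamma$ is $\min(u+\kappa_e(m),n)$. Since $t<n$, at $c_{u,m}$ in $\Gamma_{\geq t}$ we have
\[
P_e\iff t\leq u+\kappa_e(m),\qquad P_e^+\iff t<u+\kappa_e(m).
\]
These equivalences give (G2), (G3), and the statement about $\start$. If $c_{u,m}$ has rank greater than $t$, then $c_{u,m+1}$ exists and has rank at least $t$, which gives (G1). If $P_1\land\lnot P_0$ holds, then $u<t\leq u+\kappa_1(m)$. So $p_{1,t}$ is a successor, and it falsifies $\beta$. This gives (G4). At nodes other than cells, $\gamma$ holds vacuously.
\end{proof}

For the reversal cases we must bound the lifetime of every node, whereas Lemma~\ref{lem:sound} only concerns nodes satisfying $\start$. We therefore require every node to see a monitor. At each stage, the monitor checks that a fresh computation starts and that none of its computations is about to be lost.

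\begin{lemma}\label{lem:monitor}
Suppose $T(k)=O(k^h)$, where $h\geq1$ is an integer. There is a graph formula $\psi$ without $r,s$ that has the following properties.
\begin{enumerate}
\item Whenever $\psi$ holds at a node, it fails at some node reachable from there by a path of length $1,\dots,h$.
\item If $\Gamma$ has degree at most $k$ and $\Gamma|^t\psi,x\models\psi$ for all $t\leq n$, then $n\leq2T(k)+1$.
\item For every $k\geq1$, there are a graph $\Gamma$ of degree $O(k)$ and a node $v$ such that $\Gamma|^t\psi,v\models\psi$ for all $t<T(k)-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use Definition~\ref{def:gamma} with the following $\beta$, and define $\mu$ and $\psi$ by
\begin{align*}
\beta&:=\Diamond\mon\land\bigvee_{m=1}^h\langle\tim\rangle^m\lnot\Diamond\tim,\\
\mu&:=\langle\lnk\rangle^h\langle\cell\rangle\start\ \land\ \bigwedge_{m=1}^h[\lnk]^m\beta\ \land\ [\lnk]^h[\cell](\beta\land\gamma),\\
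\psi&:=\beta\land\gamma\land(\mon\to\mu).
\end{align*}
The formula $\psi$ agrees with $\beta$ at pebbles and links, and with $\beta\land\gamma$ at cells. Thus $(\Gamma|^t\psi)_t$ is admissible for every graph $\Gamma$.

\medskip\noindent\textbf{Proof of (1).}
The formula $\beta$ implies $\Diamond\tim$. It also provides a path of length $1,\dots,h$ to a node that falsifies $\Diamond\tim$. That node falsifies $\beta$, and hence $\psi$.

\medskip\noindent\textbf{Proof of (2).}
Assume $n\geq1$. At stage $n$, the node $x$ has a monitor successor $v$. Hence $\psi$, and therefore $\mu$, holds at $v$ at stages $0,\dots,n-1$. At stage $0$, the first conjunct of $\mu$ gives a path from $v$ through $h$ links to a cell $c_0$ satisfying $\start$. If this path is present at a stage $t<n$, the other two conjuncts show that all its nodes after $v$ satisfy $\psi$. It is then present at stage $t+1$. So $c_0$ is a target at stage $n$, and Lemma~\ref{lem:sound} applies.

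\medskip\noindent\textbf{Proof of (3).}
Put $n=T(k)-1$ and $B=\lceil T(k)^{1/h}\rceil$. Then $B\geq2$, $n<B^h$, and $B=O(k)$. Extend the basic run graph to a run graph $\Gamma$ as follows.
\begin{itemize}
\item Add a complete $B$-ary tree of depth $h$, directed away from its root. The root $v$ is a monitor, and the other tree nodes are links.
\item For each $u<n$, add an arrow from the $u$-th leaf to $c_{u,0}$.
\item From every node $x$, old or new, add an arrow to $v$. Also add arrows from $x$ to all timers $z_{\rho(x)-DB^m}$ with $1\leq D<B$, $0\leq m<h$, and nonnegative index.
\end{itemize}
The degree is at most $k+d+3+(h+1)B=O(k)$.

Fix $t<n$ and consider $\Gamma_{\geq t}$. The formula $\Diamond\mon$ holds everywhere. All timer successors of a node have smaller rank than the node. So nodes of rank at most $t$, including $z_t$, falsify $\Diamond\tim$ and hence $\beta$. If $\rho(x)>t$, write $\rho(x)-t<B^h$ in base $B$ and subtract its nonzero terms from $\rho(x)$ one at a time. This gives a path of length $1,\dots,h$ from $x$ to $z_t$ through timers of rank at least $t$. Hence $\beta$ holds exactly at the nodes of rank greater than $t$.

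By Lemma~\ref{lem:complete}, these nodes satisfy $\gamma$, and $c_{t,0}$ satisfies $\start$. All links and all cells $c_{u,0}$ have rank $n>t$, so $v$ satisfies $\mu$. Thus $\psi$ holds exactly at the nodes of rank greater than $t$, and $\Gamma_{\geq t}|\psi=\Gamma_{\geq t+1}$. By induction, $\Gamma|^t\psi=\Gamma_{\geq t}$ for $t\leq n$, and $\psi$ holds at $v$ at every stage $t<n$.
\end{proof}

Now suppose that $G$ contains distinct agents $a,b$. The alternation of agents by the letter $s$, the root marker $r$, and the formula $\widehat\psi$ below are adapted from the separating examples in \cite[Lemmas~7 and~9]{Y}.

\begin{definition}
For a model $M$, the graph $\Gamma(M)$ has the same states and valuation. It has an arrow $x\to y$ iff $y\models\lnot r$ and one of the following holds:
\[
x\models s,\ y\models\lnot s,\ xR_ay;\qquad\qquad x\models\lnot s,\ y\models s,\ xR_by.
\]
The translation $\chi\mapsto\chi^*$ of graph formulas into $\mathcal L$ fixes letters, commutes with Boolean connectives, and satisfies
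\[
(\Diamond\chi)^*=\bigl(s\land\Diamond_a(\lnot r\land\lnot s\land\chi^*)\bigr)\lor\bigl(\lnot s\land\Diamond_b(\lnot r\land s\land\chi^*)\bigr).
\]
For a graph formula $\psi$, put $\widehat\psi:=\psi^*\lor\bigl(\Box_a(r\lor\psi^*)\land\Box_b(r\lor\psi^*)\bigr)$.

The \emph{tree model} of a pointed graph $\Gamma,v$ has as states the finite paths from $v$. Its root $w$ is the path of length $0$. The letter $r$ holds only at $w$, and $s$ holds at the paths of even length. Other letters are evaluated at the last node of a path. The \emph{family} of a path consists of the path and its one-step extensions. The relation $R_a$ is the equivalence relation whose classes are the families of paths of even length. The classes of $R_b$ are $\{w\}$ and the families of paths of odd length. Other agents have the identity relation.
\end{definition}

\begin{lemma}\label{lem:transfer}
Let $\psi,\chi$ be graph formulas without $r,s$, and let $\varphi\in\mathcal L$.
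\begin{enumerate}
\item The degree of $\Gamma(M)$ is at most the width of $M$, and $M,x\models\chi^*$ iff $\Gamma(M),x\models\chi$. The graph $\Gamma(M|\varphi)$ is obtained from $\Gamma(M)$ by deleting the arrows whose targets falsify $\varphi$ in $M$. In particular, it equals $\Gamma(M)|\psi$ if $\varphi$ and $\psi^*$ agree at all targets of $\Gamma(M)$.
\item Let $M,w$ be the tree model of $\Gamma,v$, where $\Gamma$ has degree at most $K$. Then $M$ is an S5 model of width at most $K+1$. For all $t$, we have $\Gamma(M)|^t\psi,w\models\chi$ iff $\Gamma|^t\psi,v\models\chi$.
\item Suppose $\models\lnot r\to(\varphi\leftrightarrow\widehat\psi)$. Then, in every model $M$, the formulas $\varphi$ and $\psi^*$ agree at all targets of $\Gamma(M)$. Every $\lnot r$-state that falsifies $\varphi$ has an $a$- or $b$-successor that falsifies $\varphi$. If $M$ has width at most $k$, then each $\lnot r$-state falsifies $\varphi$ at no more than $2k$ stages.
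\end{enumerate}
\end{lemma}

\begin{proof}
(1) Each state draws its graph successors from the relation of just one agent. The statement about $\chi^*$ follows by induction on $\chi$, and the rest follows from the definition of the update.

(2) The listed classes partition the states and have size at most $K+1$. The arrows of $\Gamma(M)$ lead exactly from each path to its one-step extensions. So the map sending a path to its last node is a bounded morphism into $\Gamma$ for the letters other than $r,s$. It preserves the value of $\psi$, and therefore remains a bounded morphism after both graphs are updated by $\psi$.

(3) Let $y\models\lnot r$ be the target of an $R_g$-arrow, where $g\in\{a,b\}$. Then $yR_gy$. If $\psi^*$ fails at $y$, then so does $\Box_g(r\lor\psi^*)$. Hence $\varphi$, $\widehat\psi$, and $\psi^*$ agree at $y$. This proves the first claim.

A $\lnot r$-state falsifying $\varphi$ has an $a$- or $b$-successor satisfying $\lnot r\land\lnot\psi^*$. By the previous paragraph, this successor falsifies $\varphi$, so it is lost at the next stage. There are at most $2k$ successors to lose.
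\end{proof}

\begin{lemma}\label{lem:reversal}
Let $|G|\geq2$, $j=1-i$, and $T(k)=O(k^h)$ for an integer $h\geq1$. There are a formula $\varphi$ with $AI_i^h(\varphi)$ and a positive integer $C$ such that, for all $k\geq1$,
\[
N^{ij}_\varphi(k)\leq2T(k)+2\qquad\text{and}\qquad N^{ij}_\varphi(Ck)\geq T(k)-1.
\]
\end{lemma}

\begin{proof}
Take $\psi$ from Lemma~\ref{lem:monitor}, and put
\[
\varphi_{10}:=\psi^*,\qquad\varphi_{01}:=(r\land\lnot\psi^*)\lor(\lnot r\land\widehat\psi).
\]
By Lemma~\ref{lem:transfer}(1) and (3), iterating either formula gives $\Gamma(M^t)=\Gamma(M)|^t\psi$ for every model $M$.

Lemma~\ref{lem:monitor}(1) gives $AI_1^h(\varphi_{10})$. If $\varphi_{01}$ fails at an $r$-state, then $\psi^*$ holds there. The same lemma gives a target of $\Gamma(M)$ within $1,\dots,h$ steps at which $\psi^*$, and hence $\varphi_{01}$, fails. The $\lnot r$-states are covered by Lemma~\ref{lem:transfer}(3). Thus $AI_0^h(\varphi_{01})$ holds.

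Let $M,w$ be an $n$-delay of width at most $k$. For $\varphi_{10}$, and for $\varphi_{01}$ when $w\models r$, the formula $\psi^*$ holds at $w$ at stages $0,\dots,n$. Lemma~\ref{lem:monitor}(2) then gives $n\leq2T(k)+1$. For $\varphi_{01}$ when $w\models\lnot r$, Lemma~\ref{lem:transfer}(3) gives $n<2k\leq2T(k)$. This proves the upper bound.

The tree model of the pointed graph in Lemma~\ref{lem:monitor}(3) has width $O(k)$. Its root satisfies $r\land\psi^*$ at all stages $t<T(k)-1$. So it is a $(T(k)-2)$-delay for both formulas, which proves the lower bound.
\end{proof}

In the preservation cases, the initial truth value can certify that a computation starts at stage $0$, so no checking by monitors is needed. We must instead prevent the auxiliary states from producing long delays of their own.

\begin{lemma}\label{lem:preservation}
Let $|G|\geq2$ and $i\in\{0,1\}$. With no restriction on the growth of $T$, there is a formula $\varphi$ such that, for all $k\geq1$,
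\[
N^{ii}_\varphi(k)\leq2T(k)+2\qquad\text{and}\qquad N^{ii}_\varphi(k+d+4)\geq T(k)-1.
\]
\end{lemma}

\begin{proof}
Use Definition~\ref{def:gamma} with $\beta:=\Diamond\tim$, and put $\psi:=\beta\land\gamma$ and $Q:=[\cell]\start$. We first establish two facts.

\begin{enumerate}[label=(\alph*)]
\item \emph{Let $(\Gamma_t)$ be admissible, with $\Gamma_0$ of degree at most $k$. If $Q$ holds at a node at stage $0$ and fails there at stage $n$, then $n\leq2T(k)+1$.}

Indeed, the node has a cell successor at stage $n$. That successor satisfied $\start$ at stage $0$, so Lemma~\ref{lem:sound} applies.

\item \emph{For $n=T(k)-1$, there is a pointed graph $\Gamma,v$ of degree at most $k+d+3$, in which each node has at most one cell successor, such that for $t<n$ we have $\Gamma|^t\psi,v\models Q$ iff $t=0$.}

To the basic run graph, add a monitor $v$, an arrow $v\to c_{0,0}$, and an arrow $x\to z_{\rho(x)-1}$ from each node $x$ of positive rank. For $t<n$, the formula $\beta$ holds in $\Gamma_{\geq t}$ exactly at the nodes of rank greater than $t$. By Lemma~\ref{lem:complete}, so does $\psi$. Hence $\Gamma|^t\psi=\Gamma_{\geq t}$ for $t\leq n$. At each stage $t<n$, the only cell successor of $v$ is $c_{0,0}$, and it satisfies $\start$ iff $t=0$.
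\end{enumerate}

\noindent\textbf{Proof for $i=1$.}
Put
\[
\varphi_{11}:=(r\land Q^*)\lor(\lnot r\land\widehat\psi).
\]
By Lemma~\ref{lem:transfer}, $\Gamma(M^t)=\Gamma(M)|^t\psi$ for every $M$, and this sequence is admissible. Let $M,w$ be an $n$-delay of width at most $k$, with $n\geq1$. If $w\models r$, then $n\leq2T(k)+1$ by (a). Otherwise $n\leq2k$ by Lemma~\ref{lem:transfer}(3). Conversely, the tree model of the graph in (b) is a $(T(k)-2)$-delay of width at most $k+d+4$.

\medskip\noindent\textbf{Proof for $i=0$.}
For $\chi\in\mathcal L$, put
\[
S\chi:=\bigl(\lnot s\land\Diamond_a(\lnot r\land\lnot s\land\cell\land\chi)\bigr)\lor\bigl(s\land\Diamond_b(\lnot r\land s\land\cell\land\chi)\bigr).
\]
Call the states over which $S$ quantifies at $x$ the \emph{siblings} of $x$. They are $\lnot r$-cells with the same value of $s$ as $x$. By \eqref{eq:k45}, a sibling of $x$ has the same siblings as $x$, and a cell that is a target of $\Gamma(M)$ is its own sibling. Define
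\[
\varphi_{00}:=(r\land\lnot Q^*)\lor(\lnot r\land\lnot\cell\land\beta^*)\lor(\lnot r\land\cell\land S\top\land\lnot S\lnot\psi^*).
\]
At a $\lnot r$-cell, this says that there are siblings and that all of them satisfy $\psi^*$.

No $1$-delay has a $\lnot r$-state as its point. If $x$ is not a cell, this holds because deleting arrows cannot make $\beta^*$ true. If $x$ is a cell and falsifies $\varphi_{00}$, then so do all its siblings. After the announcement $x$ has no siblings, so it falsifies $\varphi_{00}$ again.

In every model, $\varphi_{00}$ agrees with $\beta^*$ at the pebble targets of $\Gamma(M)$. At the cell targets it implies $\psi^*$, and hence $\gamma^*$. So $(\Gamma(M^t))_t$ is admissible. By (a), every $n$-delay of width at most $k$ has $n\leq2T(k)+1$.

Finally, let $M$ be the tree model of the graph in (b). At each stage, a cell target of $\Gamma(M^t)$ is its own only sibling, because each node of the graph has at most one cell successor. At the other targets, $\psi^*$ agrees with $\beta^*$. So $\varphi_{00}$ agrees with $\psi^*$ at all targets of $\Gamma(M^t)$, and by induction $\Gamma(M^t)=\Gamma(M)|^t\psi$. By (b), the root gives a $(T(k)-2)$-delay of width at most $k+d+4$.
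\end{proof}

It remains to supply clocks. The averaging over rapidly growing blocks in part (2) follows the idea of \cite[Lemma~4.1]{Mey}. We use the standard facts that counter machines compute all computable functions, and that they perform the arithmetic operations in a number of steps polynomial in the values involved.

\begin{lemma}\label{lem:clocks}
\leavevmode
\begin{enumerate}
\item Let $\eta\colon\mathbb N\to\mathbb N$ be strictly increasing, and suppose that a counter machine computes $\eta(m)$ from $m$ in $O(2^m)$ steps. Then some clock has $T(k)=\Theta(2^{\eta(\lfloor\log_2k\rfloor)})$.
\item Let $h\geq1$ be an integer and $(\alpha_n)$ a computable sequence of rationals in $[1,h]$. Then some clock has $T(k)=O(k^h)$ and $T(2k)=O(T(k))$, with lower exponent $\liminf\alpha_n$ and upper exponent $\limsup\alpha_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The clock increments counter $1$ and then runs phases $m=0,1,\dots$. In phase $m$ it computes $\eta(m)$, and then $2^{\eta(m)}$ by repeated doubling, in scratch counters. Next it computes $2^m$ and adds this to counter $1$. Finally it clears the scratch counters and increments $m$.

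Since $\eta(m)\geq m$, phase $m$ takes $O(2^{\eta(m)})$ steps. Since $\eta$ is strictly increasing, so do phases $0,\dots,m$ together. For $2^m\leq k<2^{m+1}$, counter $1$ first exceeds $k$ during phase $m$, after at least $2^{\eta(m)}$ steps.

(2) Fix a counter machine that displays the numerator and denominator of $\alpha_n$ in two counters at step $\tau_n$, where $\tau_0<\tau_1<\cdots$ are its visits to a distinguished control state. Put $m_0=0$, and $m_n=2^{2^{\tau_n}}$ for $n\geq1$. Put $\alpha'_l=\alpha_n$ for $m_n\leq l<m_{n+1}$, and define
\[
\eta(m)=\Bigl\lfloor\sum_{l<m}\alpha'_l\Bigr\rfloor.
\]
Then $1\leq\eta(m+1)-\eta(m)\leq h$.

Apart from the constant $\alpha_0$, all terms needed for $\eta(m)$ are displayed within the first $L=\lceil\log_2\log_2(m+2)\rceil$ steps. Their denominators are therefore at most $L$, so the sum has a common denominator of size $O(L!)=O(m+1)$. Thus a counter machine computes $\eta(m)$ in a number of steps polynomial in $m$, and (1) applies. The bound on the increments of $\eta$ gives $T(k)=O(k^h)$ and $T(2k)=O(T(k))$.

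The exponents of $T$ are $\liminf\eta(m)/m$ and $\limsup\eta(m)/m$. Up to $1/m$, the ratio $\eta(m)/m$ is the average of $\alpha'_0,\dots,\alpha'_{m-1}$. So its limit points lie between $\liminf\alpha_n$ and $\limsup\alpha_n$. Both ends are attained, because $m_n/m_{n+1}\to0$ implies $\eta(m_{n+1})/m_{n+1}-\alpha_n\to0$.
\end{proof}

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:gaps}
Let $\varphi\in\mathcal L$ and $i,j\in\{0,1\}$. Write $N=N^{ij}_\varphi$ and $\ell=\ell(\varphi)$. In K45 with any nonempty finite set of agents, the following hold.
\begin{enumerate}
\item We have
\[
\begin{aligned}
E_{ij}(\varphi)&\iff N\text{ is bounded}\iff\liminf_{k\to\infty}N(k)/k=0\\
&\implies N(k)<\infty\text{ for all }k\implies S^{<\omega}_{ij}(\varphi).
\end{aligned}
\]
If $E_{ij}(\varphi)$ fails, then $N(k)\geq\lfloor k/\ell\rfloor$ for all $k$.
\item If $j=1-i$, then
\[
AI_i(\varphi)\iff N(\ell)<\infty\iff N(k)=O(k^h)\text{ for some }h.
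\]
Moreover, $AI_i^h(\varphi)$ implies $N(k)\leq\sum_{m=1}^h(|G|k)^m$ for all $k$.
\item If $j=1-i$ and $\varphi$ has modal depth at most one, then
\[
AI_i(\varphi)\iff E_{ij}(\varphi)\iff SE_{ij}(\varphi).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) If $E_{ij}(\varphi)$ holds, then $N$ is bounded by Lemma~\ref{lem:known}(3). If it fails, there is an $n$-delay for every $n$. Lemma~\ref{lem:select} turns this into an $n$-delay of width at most $\ell(n+1)$, where the factor is $\ell=\ell(\varphi)$. So $N(k)\geq n+1$ whenever $k\geq(n+1)\ell$. This proves the lower bound and the two equivalences. The first one-way implication is trivial.

Suppose that $S^{<\omega}_{ij}(\varphi)$ fails, so that $M,w\models\varphi^i$ and $M^n,w\models C_G\varphi\land\varphi^{1-j}$ for some $M,w,n$. By Lemma~\ref{lem:select}, we may assume that $M$ has finite width $k$. By Lemma~\ref{lem:known}(1), the value at $w$ is $1-j$ from stage $n$ on. If $i\neq j$, put $t=n$. If $i=j$, let $t$ be the last stage at which the value is $i$. Then $M^t,w$ is a delay of every length, so $N(k)=\infty$.

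(2) An $n$-delay has value $i$ at $n+1$ stages. Lemma~\ref{lem:count} therefore gives the explicit bound, and shows that $AI_i(\varphi)$ implies polynomial growth. Polynomial growth implies $N(\ell)<\infty$, since $N$ is nondecreasing.

Suppose that $AI_i(\varphi)$ fails. By Lemma~\ref{lem:known}(2), some $M,w$ satisfies $\varphi^i\land C_G\varphi$. Lemma~\ref{lem:select} with $n=0$ gives such a pointed model of width at most $\ell$. It is a delay of every length, so $N(\ell)=\infty$.

(3) The last clause of Lemma~\ref{lem:select} gives $N(k)\leq N(\ell)$ for all $k$. So $AI_i(\varphi)$ and $E_{ij}(\varphi)$ are equivalent by (1) and (2). Clearly $SE_{ij}(\varphi)$ implies $E_{ij}(\varphi)$. For the converse, each subformula $\Box_g\chi$ has Boolean $\chi$, so its value at a state changes at most once. The value of $\varphi$ is therefore eventually constant. Applying $E_{ij}(\varphi)$ at a late stage shows that this constant cannot be $i$.
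\end{proof}

For $j=1-i$, the condition $AI_i$ is equivalent to the transfinite version of $E_{ij}$ \cite[Lemmas~4 and~5]{Y}. The difference between finite and transfinite eventuality is thus the difference between bounded and polynomial waiting times.

The separating formulas $\theta_{10}$ and $\theta_{01}$ of \cite[Lemma~7]{Y} satisfy $AI_1^1$ and $AI_0^1$, respectively, as the proof given there shows. So their waiting times are $\Theta(k)$. They have modal depth two, which shows that the restriction in (3) cannot be relaxed.

We now determine which exponents occur. A real number belongs to the class $\Sigma_2$, $\Pi_2$, or $\Delta_2$ of \cite{ZW} iff it is, respectively, the limit inferior, the limit superior, or the limit of a computable sequence of rationals.

\begin{theorem}\label{thm:spectrum}
In K45 with $|G|\geq2$, the following hold for every $i\in\{0,1\}$ and every integer $h\geq1$.
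\begin{enumerate}
\item Let $T$ be the time function of a clock, with $T(k)=O(k^h)$ and $T(2k)=O(T(k))$. Then there is $\varphi\in\mathcal L$ with $AI_i^h(\varphi)$ and $N^{i,1-i}_\varphi(k)=\Theta(T(k))$.
\item As $\varphi\in\mathcal L$ ranges over the formulas with $AI_i^h(\varphi)$, the pairs of lower and upper exponents of $N^{i,1-i}_\varphi$ are exactly $(0,0)$ and the pairs
\[
\Bigl(\liminf_{n\to\infty}\alpha_n,\ \limsup_{n\to\infty}\alpha_n\Bigr),
\]
where $(\alpha_n)$ is a computable sequence of rationals in $[1,h]$. In particular:
\begin{itemize}
\item the lower exponents form the set $\{0\}\cup([1,h]\cap\Sigma_2)$;
\item the upper exponents form the set $\{0\}\cup([1,h]\cap\Pi_2)$;
\item some such $\varphi$ has $N^{i,1-i}_\varphi(k)=k^{\alpha+o(1)}$ iff $\alpha\in\{0\}\cup([1,h]\cap\Delta_2)$.
\end{itemize}
\item For every computable $f\colon\mathbb N\to\mathbb N$, there is $\varphi\in\mathcal L$ such that $N^{ii}_\varphi(k)$ is finite for all $k$ and is at least $f(k)$ for all large $k$.
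\end{enumerate}
\end{theorem}

\begin{proof}
(1) Take $\varphi$ and $C$ from Lemma~\ref{lem:reversal}. For $k\geq C$,
\[
T(\lfloor k/C\rfloor)-1\leq N^{i,1-i}_\varphi(k)\leq2T(k)+2.
\]
Since $T$ is increasing and $T(2k)=O(T(k))$, both sides are $\Theta(T(k))$.

(2) Suppose $AI_i^h(\varphi)$, and write $N=N^{i,1-i}_\varphi$. If $E_{i,1-i}(\varphi)$ holds, then $N$ is bounded and the pair is $(0,0)$. Otherwise, Theorem~\ref{thm:gaps} shows that $N$ is finite-valued and that all limit points of $\log N(k)/\log k$ lie in $[1,h]$. By Lemma~\ref{lem:computable}, for $k\geq2$ we can compute a rational within $1/k$ of this ratio. Moving that rational to the nearest point of $[1,h]$ gives a computable sequence with the required limit inferior and limit superior.

Conversely, $(0,0)$ is realized by $\bot$ when $i=1$ and by $\top$ when $i=0$. The other pairs are realized by Lemma~\ref{lem:clocks}(2) and part (1). The three special cases follow because moving the terms of a sequence to the nearest points of $[1,h]$ preserves any limit inferior, limit superior, or limit that lies in $[1,h]$.

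(3) Take a clock which, for $k=0,1,\dots$, computes $\max_{l\leq2k}f(l)$ in a scratch counter and then increments counter $1$. Its time function satisfies $T(k)>f(l)$ for all $l\leq2k$. Let $\varphi$ be given by Lemma~\ref{lem:preservation}; then $N^{ii}_\varphi$ is finite-valued. For large $l$, the number $k=l-d-4$ satisfies $l\leq2k$. Hence $N^{ii}_\varphi(l)\geq T(k)-1\geq f(l)$.
\end{proof}

By Lemma~\ref{lem:count}, taking the union over $h$ in (2) describes the exponents of all always informative formulas. The only gap is the interval $(0,1)$, and the bound $h$ on the exponent is attained for every $h$. Each of these waiting times is computable, but its exponent need not be. For example, if $H\subseteq\mathbb N$ is the halting set, then $1+\sum_{n\in H}2^{-n-1}$ is an exponent, already for $h=2$.

Specific rates come from Lemma~\ref{lem:clocks}(1). The choice $\eta(m)=\lfloor\alpha m\rfloor$ gives reversal waiting times $\Theta(k^\alpha)$ for every rational $\alpha\geq1$, and also for $\alpha=\sqrt2$. The choice $\eta(m)=m+\lfloor\log_2(m+1)\rfloor$ gives $\Theta(k\log k)$.

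The two theorems also separate preservation from reversal. In the reversal cases, the fixed-point condition $S^{<\omega}_{ij}$ forces a polynomial waiting time. The formulas in (3) satisfy $S^{<\omega}_{ii}$ by Theorem~\ref{thm:gaps}(1), and their waiting times are finite, yet they obey no common computable bound. By Lemma~\ref{lem:computable}, no single finite waiting time outgrows all computable functions, so (3) is optimal in this respect.

\begin{remark}[Knowledge and truthful announcements]
The upper bounds in Lemmas~\ref{lem:reversal} and~\ref{lem:preservation} hold for all K45 models, and the lower bounds are witnessed by S5 models. The same formulas therefore satisfy the same estimates when the initial models are required to be KD45 or S5. For self-refutation, the estimates also hold when announcements delete states instead of arrows, because a state at which $\varphi$ has been true so far satisfies the same formulas under both kinds of update. Thus all the self-refutation rates constructed above occur for truthful announcements to two S5 agents.
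\end{remark}

\section{Conclusion}\label{sec:conclusion}

We measured the eventual notions by the number of announcements they require at a given width. In K45, an unbounded waiting time is at least linear, and always informativeness is equivalent to a polynomial waiting time for reversal. With at least two agents, the growth exponents in the reversal cases are restricted only by the gap $(0,1)$, by the distance at which informativeness is witnessed, and by computability. In the preservation cases, finite waiting times can outgrow any given computable function.

Three questions remain. We have classified exponents, but not growth rates up to constant factors. The modal depth of our reversal formulas increases with $h$, so one may ask which exponents occur at depth two. Finally, the polynomial bound rests on compactness, and our proof does not apply when the announced formula contains a common belief operator.

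\end{document}
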